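# Nonnegative Sparse Subspace Learning on Random Data: The Exact Optimal Value and a Phase Transition in the Selected Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GLoSS model of Zhou et al. selects features by relaxing a 0–1 selection matrix to a nonnegative matrix and ranking its rows. We ask which features are selected when this relaxation is solved to global optimality. We answer for high-dimensional data with uniformly random principal directions, including Gaussian data. The answer changes when the number of discarded principal components passes half the number of features. Below this threshold, the model attains the PCA error, and every feature set up to a linear size is selected by some minimizing sequence. Above it, the error exceeds that of PCA by a constant, which we compute exactly for a general spectrum and any subspace dimension. All near-optimal solutions then collapse onto one vector with rectified Gaussian entries. The features they select overlap those of the original 0–1 model only at chance level.

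## 1. Introduction

High-dimensional data are often reduced before they are analyzed. Feature selection keeps a few of the original coordinates, whereas subspace learning keeps a few linear combinations of them. Joint models try to obtain the first from the second, by learning a transformation matrix and keeping the features with the largest rows.

The GLoSS model of Zhou, Xu, Cheng, Fang and Pedrycz [1] is of this kind. It reconstructs the data $X$ as $XWH$, where $H$ is unconstrained and the 0–1 matrix $W$ is relaxed to a nonnegative matrix with $K$ columns. The analysis in [1] concerns an algorithm for the relaxation. This paper studies the relaxation itself: *at its global optimum, does it select the features that the 0–1 model would select?*

Let $d$ be the number of features and $p=\lim(\operatorname{rank}X-K)/d$. For data with uniformly random principal directions, our contributions are as follows.

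1. For $p<1/2$, the optimal value does not distinguish between feature sets. Every set of at most $cd$ features is selected by some minimizing sequence (Theorem 1).
2. For $p>1/2$, we find the limiting excess error over principal component analysis (PCA) as an explicit one-dimensional maximum (Theorem 2). The dimension $K$ may be fixed or proportional to $d$. For $n\times d$ Gaussian data with $d/n\to\gamma<2$, $\gamma\ne1$ and $K=o(d)$, the limit is $2\sqrt\gamma-\sqrt{\gamma^2+2\gamma}$.
3. For $p>1/2$, we describe all near-optimal solutions (Theorem 3). Their normalized columns coincide asymptotically. Their selection is uncorrelated with that of every rule that ignores the signs of the features, including the exact solution of the 0–1 model.

#### Organization and notation

Section 2 reviews related studies, and Section 3 sets up the models. Section 4 solves the relaxed model, with the longer proofs deferred to the appendices. Section 5 treats Gaussian data, and Section 6 concludes.

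| Notation | Description |
|---|---|
| $n,\ d,\ d_+$ | Number of samples, number of features, rank of $X$ |
| $K,\ \kappa$ | Subspace dimension, number of selected features |
| $\mathbb S_+$ | Nonnegative unit vectors in $\mathbb R^d$ |
| $x_+,\ x_-,\ \lvert x\rvert$ | Entrywise positive part, negative part, absolute value |
| $P_E$ | Orthogonal projector onto $E$ |
| w.h.p. | With probability tending to one as $d\to\infty$ |
| $o(1)$ | A quantity tending to zero, in probability if it is random |

## 2. Related Studies

#### Subspace learning for feature selection

Wang et al. [2] used the reconstruction $XWH$ with nonnegative orthonormal $W$. GLoSS [1] replaces orthogonality by a group sparsity penalty and adds a graph penalty. It is known that penalizing only one factor of a scale-invariant factorization leaves its infimum unchanged; see Cohen and Leplat [3]. Gillis and Kumar [4] related semi-nonnegative factorization to the SVD by adding a positive vector to the other basis vectors. Observation 1 combines these two ideas. Rajabinasab et al. [5] found empirically that unsupervised feature selectors often fail to beat random selection.

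#### Nonnegative PCA

The closest sharp result is that of Montanari and Richard [6]. They determined the maximum of a Gaussian quadratic form, possibly spiked, over $\mathbb S_+$, by matching a comparison bound with a message passing algorithm. Bandeira, Kunisky and Wein [7] studied the semidefinite relaxation of that problem.

We follow the two-sided strategy of [6]. Those results concern one component, a quadratic objective and Gaussian ensembles. Here the number of components is arbitrary, the objective is not quadratic, and the spectrum is general.

#### Other related works

A random subspace begins to meet the orthant at dimension $d/2$ [8, 9], which explains the location of our threshold. Our comparison arguments rest on Gordon's theorem [10, 11]. Algorithm 1 is an orthogonal approximate message passing iteration [12, 13], which we analyze by Bolthausen's conditioning method [14]. The idea of applying a comparison inequality after conditioning on such an iteration comes from Celentano [15]. We also use the secular equations of bordered and compressed matrices [16] and the classical spectral shift representation of Krein.

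## 3. The Framework

### 3.1 A Generic Formulation

Let $X\in\mathbb R^{n\times d}$ have columns $X_i$. Let $L\succeq0$ be a graph matrix computed from the distances between samples, and let $\mu\ge0$. The 0–1 model of [1] is
$$\min_{|S|=\kappa,\ H}\ \tfrac12\|X-X_SH\|_F^2+\mu\sum_{i\in S}X_i^\top LX_i.\tag{1}$$

Call a measurable selection rule $S(X)$ *sign-invariant* if $S(XD)=S(X)$ for every diagonal sign matrix $D$. With ties broken by index, the exact solution of (1), the greedy method of [1] and the Laplacian score are all sign-invariant.

### 3.2 Relaxed Formulation

For $\beta\ge0$, the GLoSS model is
$$\inf_{W\in\mathbb R_+^{d\times K},\ H}F(W,H),\qquad F=\tfrac12\|X-XWH\|_F^2+\mu\operatorname{Tr}(W^\top X^\top LXW)+\beta\|W\|_{2,1}.\tag{2}$$
To select features, one normalizes the columns of $W$ and ranks the rows. Let $\sigma_i(W)$ be the norm of row $i$ after normalization, divided by $\sqrt K$. Let $S_\kappa(W)$ index the $\kappa$ largest of these scores.

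Write $X^\top X=O\Lambda O^\top$ with $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$, and assume $K\le d_+$. The excess error over PCA is
$$\Delta^*=2\inf F-\sum_{i>K}\lambda_i.$$
For a unit vector $x$ with $\Lambda x\neq0$, define
$$\Delta(x)=\sum_{i\le K}\lambda_i-\max\{\operatorname{Tr}(P_E\Lambda):\ \dim E=K,\ \Lambda^{1/2}x\in E\}.\tag{3}$$
An optimal $E$ is spanned by $\Lambda^{1/2}x$ and the top $K-1$ eigenvectors of the compression of $\Lambda$ to $(\Lambda^{1/2}x)^\perp$. It lies in the range of $\Lambda$.

**Observation 1.** *For all $\mu,\beta\ge0$, $\ \Delta^*=\inf\{\Delta(O^\top w):w\in\mathbb S_+,\ Xw\ne0\}$.*

*Proof.* Replacing $(W,H)$ by $(tW,H/t)$ with $t\downarrow0$ removes the penalties. The least reconstruction error for a given $W$ is $\operatorname{Tr}\Lambda-\operatorname{Tr}(P_E\Lambda)$, where $E=\operatorname{range}(\Lambda^{1/2}O^\top W)$. This proves "$\ge$".

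Conversely, write an optimal $E$ for $O^\top w$ as $\Lambda^{1/2}O^\top\operatorname{span}(w,y_2,\dots,y_K)$. Put $w'=w+\epsilon\mathbf 1$. For small $\epsilon'>0$, the columns $w',w'+\epsilon'y_2,\dots,w'+\epsilon'y_K$ are nonnegative. The corresponding subspace tends to $E$ as $\epsilon\to0$. ∎

### 3.3 The Data Model

We assume $X=X_0O^\top$, where $X_0$ is deterministic, $X_0^\top X_0=\Lambda$, and $O$ is a Haar orthogonal matrix. As $d\to\infty$, we require the following.

* **(A1)** The empirical law of the $\lambda_i$ tends to $\nu=\nu_0\delta_0+\nu_+$, where $\nu_+$ has a density with support $[\lambda_-,\lambda_+]\subset(0,\infty)$. Moreover $\lambda_1\to\lambda_+$ and $\lambda_{d_+}\to\lambda_-$, and $d_+=d$ if $\nu_0=0$.
* **(A2)** $\lambda_K\to\theta$, and $\int(s-\theta)^{-2}\,d\nu(s)=\infty$.

Then $p=\lim(d_+-K)/d=\nu((0,\theta))$. The integral condition is needed only for Theorem 3. It holds wherever the density is continuous and positive, and also at a square-root edge.

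We use Gordon's theorem in the following form, a special case of [11, Theorem II.1(i)]. If $Y$ is a compact set of unit vectors and $E$ is a uniformly random subspace of codimension $m$, then
$$\mathbb P(Y\cap E\ne\emptyset)\le2\,\mathbb P\Big(\max_{y\in Y}\langle g,y\rangle\ge\|h\|\Big),\tag{4}$$
where $g\in\mathbb R^d$ and $h\in\mathbb R^m$ are independent standard Gaussian vectors.

## 4. Solving the Relaxed Model

### 4.1 Below the threshold

**Theorem 1 (Every small set is selected).** *If $p<1/2$, there is $c>0$ such that the following holds w.h.p. We have $\Delta^*=0$, and for every feature set $S$ with $1\le|S|\le cd$, there is a minimizing sequence of (2) all of whose terms satisfy $S_{|S|}(W)=S$.*

*Proof.* Let $Z$ be the span of columns $K+1,\dots,d_+$ of $O$. Let $Y$ be the set of unit vectors with $\|y_+\|_1\le c_0\sqrt d$. For $y\in Y$ and $a>0$,
$$\langle g,y\rangle\le\|g_-\|+\|(g-a\mathbf 1)_+\|+ac_0\sqrt d.$$
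We have $\|g_-\|/\sqrt d\to1/\sqrt2<\sqrt{1-p}$. Choosing $a$ large and then $c_0$ small, (4) shows that $Y\cap Z=\emptyset$ w.h.p.

The support function of $P_Z[0,1]^d$ at $y\in Z$ is $\|y_+\|_1$. Hence $P_Z[0,1]^d$ contains the ball of radius $c_0\sqrt d$ in $Z$.

If $|S|\le c_0^2d/16$, then $v=2\cdot\mathbf 1_S+(c_0/2)\mathbf 1$ has norm at most $c_0\sqrt d$. So there is $v'\in[0,1]^d$ such that $w=v+v'$ is orthogonal to $Z$. The vector $w$ is positive, and its entries on $S$ exceed all its other entries.

Let $O_K$ consist of the first $K$ columns of $O$, and put $W=w\mathbf 1^\top+\epsilon O_K$. For small $\epsilon>0$, $W$ is positive and selects $S$, and $O_K^\top W$ is invertible. Since the columns of $W$ are orthogonal to $Z$, it attains the PCA error. Finally, rescale as in Observation 1. ∎

### 4.2 A deterministic surrogate

In the rest of Section 4 and in the appendices, $p>1/2$ and $d$ is large. Put $r=d^{-1/2}\mathbf 1$. It will turn out that, in the eigenbasis, the orthant can be replaced by the circular cone of half-angle $\pi/4$ around $r$. We first solve this surrogate problem exactly.

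Let $\nu_x=\sum_ix_i^2\delta_{\lambda_i}$. Since $\nu_0<1/2$, unit vectors with $\langle x,r\rangle\ge1/\sqrt2-o(1)$ have $x^\top\Lambda x$ bounded below. The next lemma therefore applies to them.

**Lemma 1.** *Fix $c>0$. On unit vectors with $x^\top\Lambda x\ge c$, $\Delta(x)$ is a uniformly continuous function of $\nu_x$ in the Wasserstein metric, with a modulus independent of $d$.*

*Proof.* Let $y=\Lambda^{1/2}x/\|\Lambda^{1/2}x\|$. Let $\lambda_i'\in[\lambda_{i+1},\lambda_i]$, $1\le i<d$, be the eigenvalues of the compression of $\Lambda$ to $y^\perp$. Fix a constant $\lambda_0'>\sup_d\lambda_1$, and put $U=\bigcup_{i=0}^{d-1}(\lambda_{i+1},\lambda_i')$. Then
$$\Delta(x)=\sum_{i=K}^{d-1}(\lambda_i'-\lambda_{i+1})=\int_0^{\lambda_K}\mathbf 1_U(s)\,ds.$$
By Cramer's rule, for $z>\lambda_0'$,
$$\exp\Big(-\int_U\frac{ds}{z-s}\Big)=(z-\lambda_0')\,y^\top(z-\Lambda)^{-1}y=(z-\lambda_0')\frac{\int s(z-s)^{-1}d\nu_x}{\int s\,d\nu_x}.$$

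The functions $s\mapsto(z-s)^{-1}$ span a dense subspace of $L^1[0,\lambda_0']$. Hence, along any two sequences whose measures $\nu_x$ approach each other, the difference of the functions $\mathbf 1_U$ tends to zero weak-$*$ in $L^\infty$. The indicators of $(0,\lambda_K)$ lie in a compact subset of $L^1$, so the difference of the values $\Delta$ tends to zero. ∎

For $t\ge0$ and $\operatorname{Im}z>0$, define
$$\Psi_t(z)=z-\frac t2-t\int\frac{s\,d\nu(s)}{z-s},$$
$$\varphi(t)=\frac1\pi\int_0^\theta\arg\Psi_t(s+i0)\,ds-\frac t2,\qquad \ell=\max_{t\ge0}\varphi(t).\tag{5}$$
The argument is taken in $[0,\pi]$.

**Lemma 2.** *The following statements hold, all vectors being unit vectors.*

1. *$0<\ell<\theta$.*
2. *The minimum of $\Delta(x)$ subject to $\langle x,r\rangle\ge1/\sqrt2$ tends to $\ell$.*
3. *If $\liminf\langle x_d,r\rangle>1/\sqrt2$, then $\liminf\Delta(x_d)>\ell$.*

*Proof.* For $t>0$ and $0\le\delta\le1/2$, consider the bordered matrix
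$$B=\begin{pmatrix}\Lambda&\sqrt t\,\Lambda^{1/2}r\\ \sqrt t\,r^\top\Lambda^{1/2}&\delta t\end{pmatrix},\qquad \Psi^{(d)}(z)=\frac{\det(z-B)}{\det(z-\Lambda)}=z-\delta t-\frac td\sum_i\frac{\lambda_i}{z-\lambda_i}.$$
By interlacing, $B$ has eigenvalues $z_1\ge\lambda_1\ge z_2\ge\dots\ge z_d\ge\lambda_d$ and one more eigenvalue $z_0$. It is negative because $\Psi^{(d)}(0)=t(d_+/d-\delta)>0$.

Let $b_i$ be corresponding orthonormal eigenvectors, let $e$ be the last coordinate vector, and let $\mathcal T=\operatorname{span}(b_0,\dots,b_K)$. We identify $\mathbb R^d$ with $e^\perp$. Put
$$\varphi_d(t,\delta)=\sum_{i=1}^K\lambda_i-\sum_{i=0}^Kz_i=\sum_{i>K}(z_i-\lambda_i)-\delta t,\tag{6}$$
where the second equality follows by taking the trace of $B$.

*Lower bound.* Suppose $\langle x,r\rangle^2\ge1-\delta$, and let $E$ be optimal in (3). If $(a,c)\in\mathbb R^{d+1}$ is orthogonal to $E$, then $h=\Lambda^{1/2}a$ is orthogonal to $x$. So $\langle h,r\rangle^2\le\delta\|h\|^2$, and the quadratic form of $B$ at $(a,c)$ is
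$$\|h\|^2+2c\sqrt t\,\langle h,r\rangle+\delta tc^2\ge0.$$

Since $z_0<0$, we have $b_0\notin E$. Thus $E'=E+\mathbb Rb_0$ has dimension $K+1$, and $\operatorname{Tr}(P_{E'}B)\ge\operatorname{Tr}(P_E\Lambda)$. Therefore
$$\Delta(x)-\varphi_d(t,\delta)\ \ge\ \operatorname{Tr}\big((P_{\mathcal T}-P_{E'})(B-\lambda_K)\big)=\sum_{i\ge1}|z_i-\lambda_K|\,\|(P_{\mathcal T}-P_{E'})b_i\|^2\ \ge\ 0.\tag{7}$$

*Limit of the bound.* Let $\delta=1/2$. On $(0,\infty)$, the function $\Psi^{(d)}$ is negative exactly on the intervals $(\lambda_i,z_i)$. Hence
$$\varphi_d(t,\tfrac12)=\frac1\pi\int_0^{\lambda_K}\arg\Psi^{(d)}(s+i0)\,ds-\frac t2\le\lambda_K-\frac t2.$$
In the upper half-plane, $\arg\Psi^{(d)}$ is bounded and harmonic, so it is the Poisson integral of its boundary values. If $t_d\to t\ge0$, these harmonic functions converge pointwise to $\arg\Psi_t$. Their boundary values therefore converge weak-$*$. It follows that $\varphi_d(\cdot,\frac12)\to\varphi$ locally uniformly, and that $\varphi$ is continuous with $\varphi(0)=0$.

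For almost every $s>0$, the ratio $\arg\Psi_t(s+i0)/(\pi t)$ tends to the density of $\nu_+$ at $s$ as $t\downarrow0$. Fatou's lemma gives
$$\liminf_{t\downarrow0}\varphi(t)/t\ge p-\tfrac12>0.$$
Together with $\varphi(t)\le\theta-t/2$, this proves statement 1. It also shows that maximizers $t_d$ of $\varphi_d(\cdot,\frac12)$ exist and stay in a compact subset of $(0,\infty)$.

*Attainment.* Each $z_i(t)$ is either constant or a simple zero of $\Psi^{(d)}$ in a fixed gap, so it is smooth. From $t\,\partial_tB=(ee^\top B+Bee^\top)/2$ we get $tz_i'=z_i\langle b_i,e\rangle^2$.

Take $t=t_d$ and write $e'=P_{\mathcal T}e=(a,c)$. Then $c=\|e'\|^2\ge\langle b_0,e\rangle^2>0$. By (6), stationarity at $t_d$ says that $e'^\top Be'=0$. Consequently, the $K$-dimensional space $E^*=\mathcal T\cap e^\perp=\mathcal T\cap e'^\perp$ satisfies
$$\operatorname{Tr}(P_{E^*}\Lambda)=\sum_{i=0}^Kz_i,\qquad Be'\in E^*.$$

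Put $h=\Lambda^{1/2}a$ and $x=h+c\sqrt t\,r$. The first $d$ coordinates of $Be'$ form $\Lambda^{1/2}x$. Its last coordinate vanishes, which gives $\langle h,r\rangle=-c\sqrt t/2$. Also $\langle h,x\rangle=e'^\top Be'=0$. Hence $\langle x,r\rangle=c\sqrt t/2$ and $\|x\|^2=c^2t/2$. The unit vector $x^*=x/\|x\|$ thus satisfies
$$\langle x^*,r\rangle=\frac1{\sqrt2},\qquad \Lambda^{1/2}x^*=\frac{Be'}{c\sqrt{t/2}},\qquad\Delta(x^*)\le\varphi_d(t_d,\tfrac12).\tag{8}$$
With (7), this proves statement 2.

*Strictness.* In statement 3, choose $\delta<1/2$ with $\langle x_d,r\rangle^2\ge1-\delta$ for large $d$, and let $t$ maximize $\varphi$. Every $z_i$ is nondecreasing in $\delta$. So (6) and (7) give
$$\Delta(x_d)\ge\varphi_d(t,\tfrac12)+z_0(t,\tfrac12)-z_0(t,\delta).$$
The limit of $z_0(t,\delta)$ is the negative solution of $z+t\int s(s-z)^{-1}d\nu=\delta t$. This solution increases strictly with $\delta$. ∎

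### 4.3 An iteration on the orthant

Fix $J\ge2$. Let $\mathbb R^d=E_1\oplus\dots\oplus E_J$ be a uniformly random orthogonal decomposition, with projectors $P_j$ and $\dim E_j/d\to\varepsilon_j>0$. In the application, the $E_j$ are spanned by groups of consecutive principal directions. Define the *profile* and the *affinity* of a vector by
$$R(w)=(\|P_jw\|)_{j\le J},\qquad A(w)=\sum_j\sqrt{\varepsilon_j}\,\|P_jw\|.$$
Call a unit vector $\rho\in\mathbb R^J$ *critical* if $\sum_j\sqrt{\varepsilon_j}\rho_j=1/\sqrt2$. The following iteration constructs a nonnegative vector with profile close to $|\rho|$.

> **Algorithm 1.** Input: a critical vector $\rho$.
>
> 1. Set $m_j=\sqrt2\rho_j/\sqrt{\varepsilon_j}-1$, $\ M=\sum_jm_jP_j$, and $v_0=d^{-1/2}\mathbf 1$.
> 2. For $k=1,2,\dots$, set $u_k=Mv_{k-1}$ and $v_k=|u_k|$.
> 3. Output $w^k=\sqrt2\,(u_k)_+=(u_k+v_k)/\sqrt2$.

Criticality gives $\sum_j\varepsilon_jm_j=0$ and $\sum_j\varepsilon_jm_j^2=1$.

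Appendix A shows that the profiles of nonnegative unit vectors are asymptotically those with affinity at least $1/\sqrt2$. These are also the profiles of the circular cone. Appendix B shows that the output of Algorithm 1 is essentially the only nonnegative vector with its profile.

### 4.4 Asymptotic analysis

**Theorem 2 (Optimal value).** *If $p>1/2$, then $\Delta^*\to\ell$ in probability, where $\ell\in(0,\theta)$ is given by (5).*

To describe the solutions, fix any positive sequence $\zeta_d\to0$ and put
$$\mathcal W=\Big\{W\ge0:\ \min_HF(W,H)\le\inf F+\zeta_d\Big\}.$$
Every minimizing sequence of (2) eventually lies in $\mathcal W$.

**Theorem 3 (Collapse and chance-level selection).** *If $p>1/2$, the following hold in probability, uniformly over $W,W'\in\mathcal W$.*

1. *No column is zero. After normalization, every column of $W$ is within $o(1)$ of every column of $W'$.*
2. *The empirical law of the scores $\sqrt d\,\sigma_i(W)$ converges to the law of $\sqrt2\,U_+$, where $U$ is standard Gaussian.*
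3. *If $\kappa/d\to\alpha\in(0,1/2)$ and $S(X)$ is any sign-invariant rule, then*
$$|S_\kappa(W)\cap S(X)|=\alpha\,|S(X)|+o(d).$$

A uniformly random set of $\kappa$ features has the same overlap. Moreover, by statement 2, half of the features keep scores of order $d^{-1/2}$, however large the sparsity parameter $\beta$ is.

## 5. A Case Study: Gaussian Data

Let $X$ have independent $N(0,1/n)$ entries, with $d/n\to\gamma\in(0,\infty)\setminus\{1\}$ and $K/d\to k_0$. The matrix $O$ can be taken Haar distributed and independent of $X_0$. Almost surely, the spectrum converges to the Marchenko–Pastur law, and the extreme nonzero eigenvalues converge to $(1\pm\sqrt\gamma)^2$ [17]. So the assumptions hold conditionally on $X_0$, and the threshold is
$$\min(1,1/\gamma)-k_0=1/2.$$

**Corollary.** *If $K=o(d)$ and $\gamma<2$, then $\Delta^*\to2\sqrt\gamma-\sqrt{\gamma^2+2\gamma}$.*

*Proof.* Here $\theta=(1+\sqrt\gamma)^2$. Since (5) depends on $K$ only through $\theta$, take $K=1$. By (6), $\varphi(t)=\theta-z_0-z_1$, where $z_0$ is the negative zero of $\Psi_t$. The number $z_1$ is the zero of $\Psi_t$ above $\theta$ if there is one, and is $\theta$ otherwise.

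The transform $G(z)=\int(z-s)^{-1}d\nu$ satisfies $\gamma zG^2-(z+\gamma-1)G+1=0$. A zero of $\Psi_t$ satisfies $G(z)=1/t+1/(2z)$. Thus a zero above $\theta$ exists exactly when
$$t>t_c=\frac{2\sqrt\gamma\,(1+\sqrt\gamma)^2}{2+\sqrt\gamma}.$$

For $t\le t_c$, the function $\varphi=-z_0$ is increasing. For $t>t_c$, both zeros solve
$$\frac{\gamma-t}{t^2}z^2+\Big(\frac1t+\frac12\Big)z+\frac{2-\gamma}4=0,\qquad\text{so}\qquad z_0+z_1=\frac{t(t+2)}{2(t-\gamma)}.$$
This sum has minimum $1+\gamma+\sqrt{\gamma^2+2\gamma}$, attained at $t=\gamma+\sqrt{\gamma^2+2\gamma}$. That point exceeds $t_c$ precisely when $\gamma<2$. ∎

The experiments in [1] use $K=100$. The ratio $(\min(n,d)-K)/d$ is below $0.08$ for the four face datasets, and is about $0.61$ for Usps and $0.84$ for Isolet. So both regimes occur at practical matrix sizes.

The theorems make no prediction for those datasets, which are not rotation invariant. For example, entrywise nonnegative data always have $\Delta^*=0$, by Observation 1 and the Perron–Frobenius theorem.

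## 6. Conclusions

For data with random principal directions, the global optimum of GLoSS does not identify the solution of the model it relaxes. Below the threshold, it is compatible with every small feature set. Above the threshold, it is essentially unique and has an explicit value, but it agrees with the 0–1 model only by chance. We have not treated the case $p=1/2$, data with planted features, or the output of a finite run of the descent method of [1].

## Appendix A. Proof of Theorem 2

We use the notation of Section 4.3. The first lemma is a consequence of (4).

**Lemma A.1.** *Let $\mathcal F$ be a uniformly random subspace of dimension $J-1$, and let $\eta>0$. Uniformly over compact sets $\mathcal C$ of pairs $(x,t)\in\mathbb R^d\times\mathbb R$ with $\|x\|\le1$,*
$$\mathbb P\big(\exists(x,t)\in\mathcal C:A(x)\le t\big)\le4^{J-1}\,\mathbb P\big(\exists(x,t)\in\mathcal C:\operatorname{dist}(x,\mathcal F)\le t+\eta\big)+o(1).$$

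*Proof.* Let $J=2$ and $\cos\phi_0=\sqrt{\varepsilon_1}$. If $x$ makes angle $\phi$ with $E_1$, then $A(x)=\|x\|\cos(\phi_0-\phi)$.

Let $Y$ be the compact set of unit vectors $y$ for which some $(x,t)\in\mathcal C$ and $\phi\in[0,\phi_0]$ satisfy
$$\langle x,y\rangle=\|x\|\cos\phi,\qquad\|x\|\cos(\phi_0-\phi)\le t.$$
If $A(x)\le t$ for a pair with $\phi\le\phi_0$, then $E_1$ meets $Y$. In (4) we have $\|h\|/\|g\|\to\sin\phi_0$. So, outside an event of probability $o(1)$, the event on the right of (4) yields $y\in Y$ at angle at most $\pi/2-\phi_0+\eta$ from $g$. By the triangle inequality for angles, the corresponding pair satisfies
$$\operatorname{dist}(x,\mathbb Rg)\le\|x\|\cos(\phi_0-\phi)+\eta\le t+\eta.$$
The case $\phi\ge\phi_0$ is the same with $E_2$ in place of $E_1$. The two cases give the factor 4.

For $J>2$, condition on $E_1$ and apply the induction hypothesis inside $E_1^\perp$. At the cost of a factor $4^{J-2}$ and an error $\eta/2$, this replaces $A(x)$ by
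$$\sqrt{\varepsilon_1}\,\|P_1x\|+\sqrt{1-\varepsilon_1}\,\operatorname{dist}(P_{E_1^\perp}x,\mathcal F'),$$
where $\mathcal F'\subset E_1^\perp$ is uniform of dimension $J-2$.

Now condition on $\mathcal F'$ instead. The last expression is the two-block affinity of $P_{\mathcal F'^\perp}x$ for a uniform decomposition of $\mathcal F'^\perp$. The case $J=2$ replaces it by $\operatorname{dist}(x,\mathcal F'\oplus\mathbb Rg)$, with $g$ Gaussian in $\mathcal F'^\perp$. ∎

Next we analyze Algorithm 1 for a fixed number of steps. Write $x\approx y$ for $\|x-y\|=o(1)$. Define recursively
$$\mathcal H_k=\operatorname{span}\{P_jq_s:j\le J,\ s<k\},$$
where $q_k$ is the normalized projection of $v_k$ onto $\mathcal H_k^\perp$. Each $\mathcal H_k$ is invariant under all $P_j$, and the vectors $P_jq_s$ are mutually orthogonal.

Given the vectors $P_jq_s$ with $s<k$, the vector $q_k$ is determined. The induced decomposition of $\mathcal H_k^\perp$ is then still uniform, by invariance under rotations that fix $\mathcal H_k$ pointwise.

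**Lemma A.2.** *On an enlarged probability space, there are centered Gaussian vectors $g_{s,j}$, independent across $s$ and across coordinates, with coordinate covariance $(\varepsilon_j\delta_{jj'}-\varepsilon_j\varepsilon_{j'})/d$, such that*
$$P_jq_k\approx\varepsilon_jq_k+g_{k,j},\qquad v_k\approx\sum_{s\le k}c_{ks}q_s,\qquad u_{k+1}\approx\sum_{s\le k}c_{ks}g_s.\tag{9}$$
*Here $g_s=\sum_jm_jg_{s,j}\sim N(0,I/d)$, and $(c_{ks})$ is a deterministic invertible triangular matrix with rows of unit norm.*

*Moreover, let $D$ be an independent uniform diagonal sign matrix, and let $\tilde u_k$ be the iterates for the projectors $DP_jD$. Then $u_k$ and $\tilde u_k$ are within $o(1)$ of two independent $N(0,I/d)$ vectors.*

*Proof.* Consider a fixed unit vector $q$ and a uniform decomposition. We have $\|P_jq\|^2\to\varepsilon_j$. The components of the $P_jq$ orthogonal to $q$ have a rotation invariant joint law, and their Gram matrix tends to $(\varepsilon_j\delta_{jj'}-\varepsilon_j\varepsilon_{j'})$. The stated Gaussian vectors have the same two properties, so the two families can be coupled within $o(1)$. Applied conditionally in $\mathcal H_k^\perp$, this gives the first relation in (9).

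Assume (9) for indices below $k$. The coordinates of $\sqrt d\,(u_1,\dots,u_k)$ are then approximated by independent copies of a nondegenerate Gaussian vector $(U_1,\dots,U_k)$. By the law of large numbers, the Gram matrix of $v_0,\dots,v_k$ tends to that of $1,|U_1|,\dots,|U_k|$, which is nonsingular.

By symmetry of the Gaussian law, $\langle v_k,g_{s,j}\rangle=o(1)$ for $s<k$. Hence $\langle v_k,P_jq_s\rangle=\varepsilon_j\langle v_k,q_s\rangle+o(1)$, and
$$P_{\mathcal H_k}v_k\approx\sum_{s<k}\langle v_k,q_s\rangle q_s.$$
This gives the second relation, with $(c_{ks})$ the Cholesky factor of the limiting Gram matrix. The third follows because $Mq_s\approx g_s$.

For the last claim, put $u_k'=D\tilde u_k$. Then $u'_{k+1}=Mv_k'$, where $v_0'=Dv_0$ and $v_k'=D|u_k'|$. After the first run, continue the same construction with these inputs. They are asymptotically orthogonal to all earlier $g_{s,j}$ and to all $v_s$. The limiting Gram matrix is therefore nonsingular and block diagonal, so the second run involves only new vectors $g_s$. ∎

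For standard Gaussians $U,U'$ with correlation $c$, put
$$f(c)=\mathbb E|UU'|=\tfrac2\pi\big(\sqrt{1-c^2}+c\arcsin c\big),$$
and set $f(c)=1$ for $|c|>1$. On $[-1,1]$ we have $f'(c)=\frac2\pi\arcsin c$. Thus $f$ is even, 1-Lipschitz and nondecreasing on $[0,\infty)$, and $f(c)>c$ on $[0,1)$. Its iterates $f^{\circ k}(c)$ tend to 1.

**Lemma A.3.** *In probability, $R(\mathbb S_+)$ converges in Hausdorff distance to*
$$\Big\{\rho\ge0:\ \|\rho\|=1,\ \sum_j\sqrt{\varepsilon_j}\rho_j\ge1/\sqrt2\Big\}.$$

*Proof.* Realize $\mathcal F$ as the span of $J-1$ Gaussian vectors. The law of large numbers gives $\|y_+\|=1/\sqrt2+o(1)$, uniformly over unit $y\in\mathcal F$. Hence $\operatorname{dist}(w,\mathcal F)\ge1/\sqrt2-o(1)$ on $\mathbb S_+$. By Lemma A.1, $\min_{\mathbb S_+}A\ge1/\sqrt2-o(1)$.

Conversely, let $\rho\ge0$ be critical. By (9),
$$\lim_d\langle u_{k+2},u_{k+1}\rangle=\lim_d\langle v_{k+1},v_k\rangle=f\big(\lim_d\langle u_{k+1},u_k\rangle\big).$$
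So $\lim_d\|u_{k+1}-u_k\|$ tends to zero as $k\to\infty$. For large $k$, the nonnegative vector $w^k$ is therefore close to $(I+M)v_k/\sqrt2$. By (9), the projection of the latter onto $E_j$ has limiting norm $(1+m_j)\sqrt{\varepsilon_j/2}=\rho_j$.

If $\sum_j\sqrt{\varepsilon_j}\rho_j>1/\sqrt2$, split every block uniformly in proportions $a$ and $1-a$, and assign the values $\rho_j$ and $0$ to its two parts. For a suitable $a$, the refined profile is critical, so the previous case applies. A finite net makes the approximation uniform in $\rho$. ∎

*Proof of Theorem 2.* Let the zero eigenvalues, if there are any, form one block. Divide the others into consecutive blocks of nearly equal size, with $J$ blocks in total. Let $E_j$ be spanned by the corresponding columns of $O$.

Write $o_J(1)$ for a quantity that is bounded w.h.p. by a number tending to zero as $J\to\infty$. By (A1), the eigenvalues vary by $o_J(1)$ within each block.

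For $x\in\mathbb R^d$, let $\bar x$ be the nonnegative vector that is constant on each block and has the same block norms as $x$. For $x=O^\top w$ with $w\in\mathbb S_+$, Lemmas A.3 and 1 give, uniformly in $w$,
$$\langle\bar x,r\rangle=A(w)+o(1)\ge1/\sqrt2-o(1),\qquad\Delta(x)=\Delta(\bar x)+o_J(1).\tag{10}$$
Lemma 1 applies to $x$ as well as to $\bar x$, because they have the same norm on the range of $\Lambda$. Lemmas 1 and 2 now yield $\Delta^*\ge\ell-o_J(1)$.

The vector $x^*$ of (8) satisfies $A(Ox^*)\ge\langle x^*,r\rangle-o(1)$. By Lemma A.3, some $w\in\mathbb S_+$ has the same profile as $Ox^*$ up to $o(1)$. By Lemma 1, $\Delta^*\le\ell+o_J(1)$. Let $J\to\infty$. ∎

## Appendix B. Proof of Theorem 3

We show that near-optimality determines the profile, and then that the profile determines the vector.

**Lemma B.1.** *If unit vectors $x=x_d$ satisfy $\langle x,r\rangle\ge1/\sqrt2-o(1)$ and $\Delta(x)\le\ell+o(1)$, then $\|x-x^*\|\to0$. Moreover, $\|x_I^*\|\to0$ for any index sets with $|I|=o(d)$.*

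*Proof.* By Lemma 1, we may assume $\langle x,r\rangle\ge1/\sqrt2$. Take $t=t_d$ and $\delta=1/2$, and pass to a subsequence on which $t_d\to t_\infty>0$. The sum in (7) then tends to zero.

The eigenvalue $z_0$ stays bounded away from zero, and
$$z_0=b_0^\top Bb_0\ge-2\sqrt{t\lambda_1}\,|\langle b_0,e\rangle|.$$
So $|\langle b_0,e\rangle|$ is bounded below. By (8), the vector $y^*=\Lambda^{1/2}x^*\in\mathcal T$ therefore satisfies $|\langle y^*,b_i\rangle|\le C|\langle b_i,e\rangle|$, with $C$ independent of $d$ and $i$.

The measure $\sum_i\langle b_i,e\rangle^2\delta_{z_i}$ has Cauchy transform $1/\Psi^{(d)}$. Its weak limit has transform $1/\Psi_{t_\infty}$. The limit has no atom at $\theta$, because (A2) gives
$$\frac{|\Psi_{t_\infty}(\theta+ih)|}h\ge1+t_\infty\int\frac{s\,d\nu(s)}{(s-\theta)^2+h^2}\longrightarrow\infty\qquad(h\downarrow0).$$
Thus, for large $d$, the component of $y^*$ on the eigenvectors with $|z_i-\lambda_K|\le h$ is small when $h$ is small. On the span of the remaining eigenvectors, $P_{\mathcal T}-P_{E'}$ tends to zero, by (7). Hence $\operatorname{dist}(y^*,E')\to0$.

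Write $y^*=y+ab_0+o(1)$ with $y\in E$. Taking the inner product with $e$ gives $a\to0$. Since $E\subset\operatorname{range}\Lambda$ and $\lambda_->0$, there is $x'$ with $\|x'-x^*\|\to0$ and $\Lambda^{1/2}x'\in E$.

The subspace $E$ is feasible in (3) for $x''=(x+x')/\|x+x'\|$. Therefore
$$\Delta(x'')\le\Delta(x)\le\ell+o(1),\qquad\langle x'',r\rangle\ge\frac{\sqrt2-o(1)}{\|x+x'\|}.$$
Statement 3 of Lemma 2 forces $\|x+x'\|\to2$, which proves the first claim.

Reversing the signs of $x^*$ on $I$ preserves $\Delta$ and changes $\langle x^*,r\rangle$ by at most $2\sqrt{|I|/d}$. The first claim, applied to the resulting vector, gives the second. ∎

**Lemma B.2.** *Let $\rho$ be critical, and fix $k\ge2$, $T\ge1$ and $0<\eta\le1$. Put*
$$\tau^2=\sum_{j:\,|\rho_j|>T\sqrt{\varepsilon_j}}\rho_j^2,\qquad\eta'=\sqrt{T\eta}+\tau.$$
*W.h.p., every $w\in\mathbb S_+$ with $\|R(w)-\rho\|\le\eta$ satisfies*
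$$\langle w,w^k\rangle\ge f^{\circ(k-1)}(0)-Ck\eta',$$
*where $C$ is an absolute constant, independent of $J$.*

*Proof.* Put $\mathcal H=\mathcal H_{k+1}$, $\ \mathcal V=\operatorname{span}(q_0,\dots,q_k)$, and $w_\perp=P_{\mathcal H^\perp}w$. Define
$$a_s=\sqrt2\,\langle w,u_s\rangle,\qquad\omega(w)=\max_{1\le s\le k}\big|\sqrt2\,\langle w,v_s\rangle-f(a_s)\big|.$$

*Step 1: a sharper affinity bound.* Let $\mathcal F\subset\mathcal H^\perp$ be uniform of dimension $J-1$, and put $\mathcal G=(\mathcal H\ominus\mathcal V)\oplus\mathcal F$. By (9), every unit vector of $\mathcal G$ is, uniformly, within $o(1)$ of a normalized linear combination $g$ of the $g_{s,j}$ and $J-1$ further independent Gaussian vectors.

For standard Gaussians with correlation $c$, we have $2\mathbb E[U_+U']=c$ and $2\mathbb E[U_+|U'|]=f(c)$. The uniform law of large numbers therefore gives $\|g_+\|=1/\sqrt2+o(1)$ and $\omega(\sqrt2g_+)=o(1)$, for all such $g$.

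Given $w\in\mathbb S_+$, take the $g$ corresponding to the direction of $P_{\mathcal G}w$. Put $h=\|w-\sqrt2g_+\|\le\sqrt2+o(1)$. Then
$$\|P_{\mathcal G}w\|\le\langle w,g_+\rangle+o(1)=\frac{1-h^2/2}{\sqrt2}+o(1),\qquad\omega(w)\le2\sqrt2\,h+o(1).$$
It follows that, uniformly on $\mathbb S_+$,
$$\|P_{\mathcal V}w\|^2+\operatorname{dist}(w_\perp,\mathcal F)^2=1-\|P_{\mathcal G}w\|^2\ge\frac12+\frac{\omega(w)^2}{32}-o(1).$$

Condition on the vectors $P_jq_s$ with $s\le k$, and fix $\eta_0>0$. Apply Lemma A.1 in $\mathcal H^\perp$ to the pairs $(w_\perp,t)$ with
$$w\in\mathbb S_+,\qquad t\ge0,\qquad\|P_{\mathcal V}w\|^2+t^2\le\tfrac12+\omega(w)^2/32-\eta_0.$$
Since $\eta_0$ is arbitrary, we obtain, uniformly on $\mathbb S_+$,
$$N(w)^2:=\|P_{\mathcal V}w\|^2+A(w_\perp)^2\ge\frac12+\frac{\omega(w)^2}{32}-o(1).\tag{11}$$

*Step 2: near equality.* Let $\xi_j\in\mathbb R^{k+2}$ have coordinates $\langle w,P_jq_s\rangle/\|P_jq_s\|$ for $0\le s\le k$, followed by $\|P_jw_\perp\|$. Then $\|\xi_j\|=\|P_jw\|$. If $\|R(w)-\rho\|\le\eta$, then
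$$N(w)+o(1)=\Big\|\sum_j\sqrt{\varepsilon_j}\,\xi_j\Big\|\le\sum_j\sqrt{\varepsilon_j}\,\|\xi_j\|\le\frac1{\sqrt2}+\eta.$$

Let $\xi$ be the direction of $\sum_j\sqrt{\varepsilon_j}\xi_j$, and let $\hat\xi_j$ be the direction of $\xi_j$, chosen arbitrarily if $\xi_j=0$. Comparison with (11) gives
$$\omega(w)=O(\sqrt\eta),\qquad\sum_j\sqrt{\varepsilon_j}\,\|\xi_j\|\,\|\hat\xi_j-\xi\|^2\le2\eta+o(1).$$
Replacing $\|\xi_j\|$ by $|\rho_j|$ changes this sum by at most $4\eta$. Hence $\sum_j\rho_j^2\|\hat\xi_j-\xi\|^2\le6T\eta+4\tau^2+o(1)$, and so
$$\sum_j\|\xi_j-\rho_j\xi\|^2=O(\eta'^2).\tag{12}$$

*Step 3: a recursion for the overlaps.* Let $c_s$ be row $s$ of the triangular matrix in Lemma A.2, padded with zeros. By (9),
$$\langle w,u_{s+1}-v_s\rangle=\sum_j\sqrt{\varepsilon_j}\,(m_j-1)\langle\xi_j,c_s\rangle+o(1).$$
Criticality gives $\sum_j\sqrt{\varepsilon_j}(m_j-1)\rho_j=0$ and $\sum_j\varepsilon_j(m_j-1)^2=2$. By (12) and Cauchy–Schwarz, the right side is $O(\eta')$.

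Together with the bound on $\omega(w)$, this gives $a_{s+1}=f(a_s)+O(\eta')$. Since $f$ is 1-Lipschitz, $a_k=f^{\circ(k-1)}(a_1)+O(k\eta')$. Finally,
$$\langle w,w^k\rangle=\tfrac12\big(a_k+f(a_k)\big)+O(\eta')\ge f^{\circ(k-1)}(0)-O(k\eta').\qquad∎$$

*Proof of Theorem 3.* Use the blocks from the proof of Theorem 2. By a diagonal subsequence argument, we may assume that the block norms of $x^*$ converge for every $J$.

By Theorem 2, every $W\in\mathcal W$ has excess reconstruction error at most $\ell+o(1)$. If $XW$ had rank below $K$, that excess would be at least $\lambda_K\to\theta>\ell$. So no column of $XW$ is zero, and each normalized column $w$ of $W$ satisfies $\Delta(O^\top w)\le\ell+o(1)$.

By (10) and Lemma B.1, every such $w$ has profile within $o_J(1)$ of the block norms of $x^*$. Applying Lemma B.1 to $\overline{x^*}$ shows that these block norms are within $o_J(1)$ of a deterministic critical vector $\rho$.

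The blocks with $|\rho_j|>T\sqrt{\varepsilon_j}$ have total proportion at most $T^{-2}$. Hence, in Lemma B.2, we may take $\eta=o_J(1)$, and
$$\tau\le\limsup_d\max_{|I|\le2d/T^2}\|x_I^*\|+o_J(1).$$
By Lemma B.1, the first term tends to zero as $T\to\infty$.

Given $\epsilon>0$, choose $k$ large, then $T$ large, and then $J$ large. Lemma B.2 shows that w.h.p. every normalized column of every $W\in\mathcal W$ is within $\epsilon$ of the same vector $w^k$. This proves statement 1.

The reverse triangle inequality, applied to each row, gives $\|\sigma(W)-w^k\|\le\epsilon$. By (9), the empirical law of $\sqrt d\,w^k$ tends to that of $\sqrt2U_+$. This proves statement 2.

For statement 3, choose $z>0$ with $\mathbb P(U>z)=\alpha$, and let $Q=\{i:\sqrt d\,(u_k)_i>z\}$. All but $\epsilon d$ coordinates satisfy $\sqrt d\,|\sigma_i-w_i^k|\le\sqrt\epsilon$. So the set $\{i:\sqrt d\,\sigma_i>\sqrt2z\}$ differs from $Q$ in $O(\sqrt\epsilon)d$ elements. This set is nested with $S_\kappa(W)$, and $|Q|=\kappa+o(d)$. Hence
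$$|S_\kappa(W)\,\triangle\,Q|=O(\sqrt\epsilon)\,d.$$

It remains to compare $Q$ with $S(X)$. Put
$$\Phi(O)=d^{-1/2}(\mathbf 1_Q-\alpha\mathbf 1),\qquad y=d^{-1/2}\mathbf 1_{S(X)}.$$
Let $D,D'$ be independent uniform sign matrices. Replacing $O$ by $DO$ preserves its law. It also replaces $X$ by $XD$, and so leaves $y$ unchanged. With $\Gamma=\mathbb E_D[\Phi(DO)\Phi(DO)^\top]$, we obtain
$$\mathbb E\langle\Phi(O),y\rangle^2=\mathbb E\,y^\top\Gamma y\le\mathbb E\|\Gamma\|_F\le\big(\mathbb E\langle\Phi(DO),\Phi(D'O)\rangle^2\big)^{1/2}.$$

The pair $(DO,D'O)$ has the law of $(O,DO)$. By the last claim of Lemma A.2 and bounded convergence, the right side tends to zero. Thus $|Q\cap S(X)|=\alpha|S(X)|+o(d)$. Letting $\epsilon\to0$ proves statement 3. ∎
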